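\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Number of Gradient Uploads for Distributed Learning\\
on Arbitrarily Split Data, without Moving Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
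\maketitle

\begin{abstract}
When the data of an empirical risk minimization problem are split arbitrarily among $n$ workers and cannot be moved, accelerated variance reduction needs about $n+\sqrt{n\kappa}$ local gradients to be sent to the server, where $\kappa$ is the condition number. We show that polynomially fewer suffice if every worker may answer each broadcast with one bit. We give a deterministic method whose total number of gradient uploads is, up to logarithmic factors, the sum over the workers of the conjugate gradient iteration counts of their curvature bounds, although the losses need not be quadratic or similar to each other. For logistic regression and other generalized linear models this is $\tO(n+n^{2/3}\kappa^{1/3})$, for every split and in every dimension, which equals the best bound known when raw samples can be shipped to the server. We prove a matching lower bound. More generally, for $\kappa\gtrsim n$ the optimal deterministic trade-off between uploads $U$ and rounds $T$ is $U^2T=\widetilde\Theta(n^2\kappa)$. Finally, the feedback cannot be dispensed with. For losses with the same curvature bounds, a server that must pay for every worker it contacts needs $\widetilde\Theta(\min\{\sqrt{n\kappa},n\kappa^{1/3}\})$ contacts, even with randomization and local solvers.
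\end{abstract}

\section{Introduction}

In the master/slave model of distributed learning, a parameter server (PS) minimizes an empirical risk whose data are stored on $n$ workers. The PS can broadcast one vector to all workers at once, whereas each worker has to upload its own vector. The number of uploaded gradients is therefore a basic measure of cost.

This number is small when the local data sets resemble each other. Cen, Zhang, Chi, Chen and Liu \cite{cen} showed that distributed SVRG converges in $\cO(\log(1/\epsilon))$ rounds without sampling extra data, provided that the deviation between the local and global losses has smoothness $c$ below a small multiple of the strong convexity parameter $\sigma$. For data generated locally and heterogeneously this condition fails, and their regularized method falls back to the rate of gradient descent. To our knowledge, the best dimension-free guarantee for non-quadratic losses on an arbitrary split is obtained by treating each worker as one term of a finite sum. It is $\tO(n+\sqrt{n\kappa})$ uploads \cite{katyusha}, and it is optimal for general smooth convex terms \cite{ws}.

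One can do better by moving data. Building on the scheme of proximal point steps with an SVRG inner solver, which is also used in \cite{lee}, Jin et al.\ \cite{jin} showed that $\tO(s)$ random samples and $\tO(\sqrt{\kappa/s})$ full gradients suffice for any $s\le\kappa$. For a generalized linear model (GLM) a sample is one vector and a full gradient costs $n$ vectors, so the best choice of $s$ gives $\tO(n+n^{2/3}\kappa^{1/3})$ uploaded vectors. However, a large share of these vectors are raw data, which is what \cite{cen} set out to avoid.

This leads to the following question: {\em on an arbitrary split, how many gradients does the server need, and is anything lost by not sampling extra data?}

\subsection{Contributions of This Paper}

The answer depends on whether the workers have a say in who uploads. Table~\ref{tab} summarizes the results for GLMs.

\begin{itemize}
\item We attach to worker $k$ a {\em curvature index} $h_k$, computed from the spectrum of a matrix that bounds the curvature of its loss. We give a deterministic method, the distributed triggered centroid method (D-TC), which uses $\tO(\sum_k h_k)$ uploads and broadcasts. After each broadcast every worker returns one bit, and at most one worker uploads a gradient. For GLMs, $\sum_k h_k=\cO(n+n^{2/3}\kappa^{1/3})$, and the sum decreases further when the data sizes are unbalanced.

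\item We show that $\Omega(\sum_k h_k)$ uploads are necessary, for every list of indices $h_k\ge2$. For GLMs we also determine the deterministic trade-off between uploads and rounds, which is $U^2T=\widetilde\Theta(n^2\kappa)$ all the way from one upload per round to full participation.

\item We show that without feedback the optimal number of contacts, under the curvature bound that GLMs satisfy, is $\widetilde\Theta(\min\{\sqrt{n\kappa},n\kappa^{1/3}\})$. The lower bound covers randomized methods with arbitrary gradient-based local solvers, including those of \cite{cen}. For such methods, forgoing extra data costs a factor of up to $n^{1/3}$.
\end{itemize}

The saving is in uploaded vectors. Each bit costs a worker one evaluation of its local loss, so we claim no improvement in runtime.

\begin{table}[t]
\caption{Cost of minimizing a strongly convex GLM on an arbitrary equal split when $\kappa\gtrsim n$, ignoring logarithmic factors. Asterisks mark results of this paper, and $1\le b\le n$ is a free parameter.}
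\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Uploaded vectors $U$ & Rounds $T$ & Requirement\\ \hline\hline
D-SVRG \cite{cen} & $n$ & $1$ & $c\le\sigma/5$\\ \hline
Dist.\ AGD & $n\sqrt\kappa$ & $\sqrt\kappa$ & none\\ \hline
Mini-batch Katyusha \cite{katyusha} & $\sqrt{n\kappa}$ & $\sqrt\kappa$ & none\\ \hline
Sample reuse \cite{jin} & $n^{2/3}\kappa^{1/3}$ & $(\kappa/n)^{1/3}$ & extra data\\ \hline
D-TC* & $n^{2/3}\kappa^{1/3}$ & $n^{2/3}\kappa^{1/3}$ & one-bit polls\\ \hline
D-TC in groups of $b$* & $b^{1/3}n^{2/3}\kappa^{1/3}$ & $(n/b)^{2/3}\kappa^{1/3}$ & scalar polls\\ \hline\hline
Lower bound* & \multicolumn{2}{c|}{$U^2T\gtrsim n^2\kappa$} & deterministic, free polls\\ \hline
Lower bound* & \multicolumn{2}{c|}{$U\gtrsim\min\{\sqrt{n\kappa},n\kappa^{1/3}\}$} & no polls, bounded queries\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

Methods that exploit similarity include DANE \cite{dane} and the variance reduced methods of \cite{cen,lin}; the corresponding lower bound on rounds is in \cite{as}. Letting workers decide when to upload is the idea of lazily aggregated gradients \cite{lag}, and choosing workers by their reported losses was studied in \cite{cho}. These two works do not obtain accelerated rates. In distributed linear programming, having a worker report a violated constraint is a known device \cite{vww}, with bounds that are polynomial in the dimension. Dong et al.\ \cite{dong} minimize a sum of convex functions, each depending on $d_k$ known coordinates, with $\tO(\sum_k d_k)$ subgradient calls and no polls. Our terms have full rank, and their directions of high curvature are unknown.

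For one quadratic, the spectral iteration count that we use is classical \cite{al}. Liu et al.\ \cite{liu} proved that $\widetilde\Theta(\kappa^{1/3})$ gradients are needed for least squares with bounded trace. They also gave weaker rates for losses with Lipschitz Hessians, and a bound $\tO(n+n^{5/6}\epsilon^{-1/3})$ in a different model that counts accesses to $n$ data points. Karmarkar, O'Carroll and Sidford \cite{kos} obtained related exponents for matrix games with matrix-vector products. For a single function, centres of localization sets have recently been used to obtain optimal rates in smooth convex optimization \cite{alldim,mismatch}. Our concern is the dependence on the number of workers.

D-TC borrows the centre of gravity method \cite{levin,newman,bv}, one epigraph variable per term as in multicut decomposition \cite{bl}, the query points of accelerated level methods \cite{lan}, different time scales for different terms as in gradient sliding \cite{lo}, and the gradient correction of SVRG \cite{svrg}. The lower bounds start from Nesterov's chain \cite{nesterov}. Hiding its directions by a random rotation, and giving a deterministic method the same direction in many terms, are ideas of Woodworth and Srebro \cite{ws}.

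\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:upper} presents D-TC and its guarantee. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:blind} treats methods without feedback. Section~\ref{sec:proofs} contains the proofs, apart from two elementary lemmas proved in the appendix, and Section~\ref{sec:conclusions} concludes.

\section{Problem Setup}\label{sec:setup}

Let $\cM_1,\dots,\cM_n$ be any partition of $N$ samples with losses $\ell_i:\mbR^d\to\mbR$, and let $w_k=|\cM_k|/N$. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\mbR^d} f(x):=\sum_{k=1}^n f_k(x),\qquad f_k(x):=\frac1N\sum_{i\in\cM_k}\ell_i(x).
\end{equation}
The weight $w_k$ is absorbed in $f_k$, so unequal splits need no further notation. We write $x^*$ for the minimizer, $f^*=f(x^*)$, $D_g(x,y)=g(x)-g(y)-\ip{\nabla g(y),x-y}$ and $\norm{x}_A^2=x^\top Ax$. The $r$th largest eigenvalue of $A$ is $\lambda_r(A)$, taken to be $0$ for $r>d$. Logarithms are natural, and $\tO$ hides no dependence on $d$.

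\subsection{Two Distributed Frameworks}

That no data are moved is expressed by giving the PS only oracle access to the losses.

\begin{itemize}
\item In a {\em polling protocol}, the PS can {\em poll} worker $k$ at a point $x$, which returns the scalar $f_k(x)$, or request an {\em upload}, which returns $\nabla f_k(x)$. A {\em round} is any adaptive sequence of polls followed by a batch of simultaneously requested uploads. We count uploads and rounds.

\item In a {\em contact protocol} there are no free polls. The PS chooses a worker, which then runs any procedure based on values and gradients of its own sample losses and reports everything it has seen. We count contacts. Client sampling methods and the algorithms of \cite{cen} are of this form.
\end{itemize}

\subsection{Assumptions}

\begin{assumption}[Dominated Curvature]\label{as:dom}
Each $f_k$ is differentiable, and there are matrices $A_k\succeq0$ with $\sum_kA_k\preceq LI$ such that $0\le D_{f_k}(x,y)\le\frac12\norm{x-y}_{A_k}^2$ for all $x,y$.
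\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:sc}
The function $f$ is $\sigma$-strongly convex. We set $\kappa=L/\sigma$.
\end{assumption}

\begin{assumption}[Bounded Trace]\label{as:tr}
Assumption~\ref{as:dom} holds with $A_k=w_k(C_k+\sigma I)$, where $C_k\succeq0$ and $\tr C_k\le L-\sigma$.
\end{assumption}

If the sample losses are convex and $L$-smooth, as in \cite{cen}, then Assumption~\ref{as:dom} holds with $A_k=w_kLI$. By a {\em GLM} we mean
\[
\ell_i(x)=\varphi_i(a_i^\top x)+\frac\sigma2\norm{x}^2,\qquad \varphi_i\text{ convex and $1$-smooth},\qquad \norm{a_i}^2\le L-\sigma .
\]
This includes the logistic, squared, Huber and squared hinge losses. A GLM satisfies Assumptions~\ref{as:dom}--\ref{as:tr} for every split, with $C_k$ the average of $a_ia_i^\top$ over $\cM_k$.

\begin{definition}[Curvature Index]
The index of worker $k$ is $h_k=\min\{r\ge1:\lambda_r(A_k)\le\sigma r^2\}$, and $H=\sum_kh_k$.
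\end{definition}

Up to a constant factor, $h_k$ equals $\min_r\{r+\sqrt{\lambda_r(A_k)/\sigma}\}$. Apart from logarithms, this is the usual bound on the number of conjugate gradient iterations for the matrix $A_k+\sigma I$. The PS needs to know $\sigma$, $L$ and the integers $h_k$ (upper bounds suffice), but nothing else about the $A_k$.

\section{Convergence in the Strongly Convex Case}\label{sec:upper}

\subsection{The Distributed Triggered Centroid Method (D-TC)}

The outer loop, Alg.~\ref{alg:outer}, maintains a reference point $\tx$ and a bound $\Delta\ge f(\tx)-f^*$.

\begin{algorithm}[ht]
\caption{D-TC}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $\tx^0$. Let $\Delta_0=\norm{\nabla f(\tx^0)}^2/(2\sigma)$.
\FOR{$i=0,1,2,\dots$}
\STATE Every worker uploads $\nabla f_k(\tx^i)$, and the PS broadcasts $\nabla f(\tx^i)$;
\STATE $\tx^{i+1}=\texttt{Phase}(\tx^i,(7/8)^i\Delta_0)$.
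\ENDFOR
\end{algorithmic}
\end{algorithm}

To describe a phase, translate the coordinates so that $\tx=0$, and put $R=\sqrt{2\Delta/\sigma}$, so that $\norm{x^*}\le R$. Worker $k$ uses the corrected loss
\[
\tf_k(x)=f_k(x)-f_k(0)-\ip{\nabla f_k(0)-\tfrac1n\nabla f(0),\,x},\qquad\text{which satisfies}\qquad \sum_k\tf_k=f-f(0).
\]

\paragraph{Steps and blocks.} Let $E_k$ be the power of two in $[h_k,2h_k)$, and let $E=\max_kE_k$ and $S=\sum_kE_k$. A phase tries to accept $E$ points $z_1,\dots,z_E$, one per {\em step}, and forms the averages
\[
p_0=0,\qquad p_e=\frac{z_1+\dots+z_e}{E+e}.
\]
Worker $k$ divides the $E$ steps into $E_k$ consecutive {\em blocks} of equal length. Blocks of different workers are regarded as distinct, so there are $S$ blocks. Let $\alpha(k,e)$ be the block of worker $k$ that contains step $e$. A block $\alpha=\{e_0+1,\dots,e_1\}$ of worker $k$ has {\em started} once $z_1,\dots,z_{e_0}$ have been accepted, and the worker then uses the function
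\begin{equation}\label{eq:phi}
\phi_\alpha(z)=\frac{\tf_k\big((1-\theta)p_{e_0}+\theta z\big)-(1-\theta)\tf_k(p_{e_0})}{\theta},
\qquad \theta=\frac{e_1-e_0}{E+e_1}\le\frac1{E_k}.
\end{equation}
The gradient $\nabla\phi_\alpha(z)$ is obtained from one gradient of $f_k$.

\paragraph{The localization set.} The PS keeps a polyhedron $P$ of pairs $(x,t)\in\mbR^d\times\mbR^S$, where $t_\alpha$ is a loss allowance for block $\alpha$. It starts from
\begin{equation}\label{eq:P0}
P_0=\Big\{(x,t):\ |t_\alpha|\le17\kappa\Delta\ \text{ for all }\alpha,\quad \sum_{k}t_{\alpha(k,e)}\le-\frac\Delta4\ \text{ for all }e\Big\}.
\end{equation}
Size is measured by the log-concave probability measure
\[
\mu=\mathcal N(0,\nu^2I_d)\otimes\mathrm{Unif}[-17\kappa\Delta,17\kappa\Delta]^S,\qquad \nu=\frac{R}{8\sqrt S}.
\]
In Alg.~\ref{alg:phase}, the PS proposes the centroid of $P$, and a worker objects if the proposal exceeds its allowance.

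\begin{algorithm}[ht]
\caption{\texttt{Phase}$(\tx,\Delta)$, in coordinates with $\tx=0$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE Set $P=P_0$, $e=1$ and $J=\lceil120S+8S\log(2\kappa S)\rceil$.
\WHILE{$e\le E$}
\STATE \textbf{if} $J$ cuts have been made \textbf{then} abort and \textbf{return} $\tx$;
\STATE \textbf{PS}: compute the centroid $(z,\bar t)$ of $\mu$ restricted to $P$;
\IF{$\norm{z}>2R$}
\STATE \textbf{PS}: cut $P$ by $\ip{z,x-z}\le0$;
\ELSE
\STATE \textbf{PS}: broadcast $e$, $z$ and the allowances $\bar t_{\alpha(k,e)}$;
\STATE Each worker $k$ returns one bit, objecting if $\phi_{\alpha(k,e)}(z)>\bar t_{\alpha(k,e)}$;
\IF{some worker objects}
\STATE The first such worker $k$ uploads $g=\nabla\phi_\alpha(z)$, where $\alpha=\alpha(k,e)$;
\STATE \textbf{PS}: cut $P$ by $t_\alpha\ge\bar t_\alpha+\ip{g,x-z}$;
\ELSE
\STATE Accept $z_e=z$ and increase $e$ by one;
\ENDIF
\ENDIF
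\ENDWHILE
\STATE \textbf{return} $p_E$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[D-TC]\label{thm:main}
Under Assumptions~\ref{as:dom} and~\ref{as:sc}, the iterates of D-TC satisfy $f(\tx^i)-f^*\le(7/8)^i\Delta_0$. For $\epsilon\le\Delta_0/2$, an $\epsilon$-optimal solution is found with
\[
\cO\big(H\log(2\kappa H)\log(\Delta_0/\epsilon)\big)
\]
gradient uploads in total. The same bound holds for the number of broadcasts and for the number of bits returned by each worker in the polls.
\end{theorem}

The subspaces in which the local losses are strongly curved may overlap in any way, and the local Hessians may change abruptly from point to point. Theorem~\ref{thm:main} says that the total cost is nevertheless that of $n$ unrelated quadratic problems.

For general $L$-smooth convex samples, $h_k\le1+\sqrt{w_k\kappa}$. D-TC then reaches the bound $\tO(n+\sqrt{n\kappa})$ of accelerated variance reduction without randomness. If polls were charged like gradients, deterministic methods would need $\widetilde\Omega(n\sqrt\kappa)$ queries \cite{ws}.

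\begin{remark}
The proof uses only that $(z,\bar t)\in P$ and that each cut keeps at most $2/3$ of the mass. Approximate centroids therefore suffice, and they can be computed in randomized polynomial time by random walks \cite{bv,lv}. The computation takes place in dimension at most $S+J$, since $\mu$ restricted to $P$ is an independent centred Gaussian in the $x$-directions orthogonal to all cuts.
\end{remark}

\subsection{Generalized Linear Models and Unbalanced Data}

\begin{corollary}[Bounded trace]\label{cor:glm}
Suppose that Assumptions~\ref{as:dom}--\ref{as:tr} hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds with $H\le2n+(2\kappa)^{1/3}\sum_kw_k^{1/3}\le2n+n^{2/3}(2\kappa)^{1/3}$.
\item[(b)] If $\kappa\ge n$, then for every integer $1\le b\le n$ a deterministic polling protocol finds an $\epsilon$-optimal solution with $T=\tO((n/b)^{2/3}\kappa^{1/3})$ rounds and $U=\tO(b^{1/3}n^{2/3}\kappa^{1/3})$ uploads. In particular, $U^2T=\tO(n^2\kappa)$.
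\end{enumerate}
\end{corollary}

Part (a) improves on $\sqrt{n\kappa}$ by the factor $(\kappa/n)^{1/6}$. It matches the number of vectors needed when raw samples are shipped. Since $\sum_kw_k^{1/3}$ is largest for equal sizes, unbalanced data can only lower the bound.

\begin{remark}
Suppose the links are only convex and $1$-Lipschitz, as for the hinge loss, with $\norm{a_i}\le1$, no regularizer, and a minimizer of norm at most $R_0$. Replacing each link by its Moreau envelope with parameter $\epsilon$ and taking $\sigma=\epsilon/R_0^2$ gives an $\cO(\epsilon)$-optimal solution with $\tO(n+(nR_0/\epsilon)^{2/3})$ uploads.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

We say that a protocol {\em succeeds} if its output satisfies $\norm{\hat x-x^*}\le\norm{x^*}/10$. D-TC started from $0$ succeeds after $\cO(\log(2\kappa))$ phases, because $\Delta_0\le\kappa^2\sigma\norm{x^*}^2/2$. Below, $Q$ bounds the total number of value and gradient evaluations. It is arbitrary but independent of $d$, and the hard instances have $d$ sufficiently large. A protocol has {\em bounded queries} if all its query points have norm at most some $\rho$ independent of $d$.

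\begin{theorem}[Uploads]\label{thm:uploads}
Let $m_1,\dots,m_n$ be positive integers, and consider a polling protocol with at most $\frac18\sum_km_k$ uploads. If it is deterministic, it fails on some instance that satisfies Assumptions~\ref{as:dom} and~\ref{as:sc} with $h_k\le m_k+1$ and $\kappa\le1+4\sum_km_k^3$. If it is randomized with bounded queries, it fails on some such instance with probability at least $0.9$. If all $m_k$ are equal, the instance is an equally split GLM.
\end{theorem}

Theorem~\ref{thm:main} is thus optimal up to logarithms for every list of indices $h_k\ge2$. Taking $m_k=\lfloor((\kappa-1)/4n)^{1/3}\rfloor$ shows that GLMs need $\Omega(n^{2/3}\kappa^{1/3})$ uploads when $\kappa\ge4n+1$.

\begin{theorem}[Uploads versus rounds]\label{thm:tradeoff}
Suppose that a deterministic polling protocol with at most $T\ge1$ rounds and at most $U\ge\max\{n,T\}$ uploads succeeds on every equally split GLM with parameters $L,\sigma$. Then
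\[
U^2T>\frac{n^2(\kappa-1)}{9000}.
\]
\end{theorem}

Hence every point on the curve of Corollary~\ref{cor:glm}(b) is optimal, up to logarithms, among deterministic protocols.

\section{Feedback from the Workers Is Necessary}\label{sec:blind}

One might hope to replace the polls by sampling workers at random, as variance reduction does. The next theorem rules this out.

\begin{theorem}[Contact protocols]\label{thm:blind}
There is a universal constant $c_0>0$ with the following property. Let $n\ge2$ and $\kappa'=\kappa/\log(2\kappa Q)\ge n/c_0$. Every randomized contact protocol with at most
\[
c_0\min\big\{\sqrt{n\kappa'},\ n(\kappa')^{1/3}\big\}
\]
contacts fails with probability at least $0.7$ on some equally split instance with convex $L$-smooth samples that satisfies Assumptions~\ref{as:dom}--\ref{as:tr}. For protocols with bounded queries, the same holds with $\kappa'=\kappa$ and a GLM with the squared hinge loss.
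\end{theorem}

For polynomial $Q$ this is tight up to logarithms. The first term is attained by Katyusha \cite{katyusha}. The second is attained by running D-TC with all workers merged into one, which evaluates $f$ and $\nabla f$ only $\tO(\kappa^{1/3})$ times. Without feedback one can therefore profit from the finite sum or from the bounded trace, but not from both. For $\kappa\ge n^3$ the gap to Corollary~\ref{cor:glm}(a) is $n^{1/3}$.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{D-TC (Theorem~\ref{thm:main} and Corollary~\ref{cor:glm})}

A phase that runs to completion decreases $f$. If the gap is large, a phase cannot abort, because every cut removes a constant fraction of the mass while a sizeable set around $x^*$ survives all cuts. We cite two classical facts.

\begin{lemma}[Gr\"unbaum's inequality for log-concave measures \cite{lv}]\label{lem:grun}
For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
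\end{lemma}

\begin{lemma}[\v Sid\'ak \cite{sidak}]\label{lem:sidak}
If $\xi$ is a centred Gaussian vector, then $\Pr[\,|\ip{g_i,\xi}|\le c_i\text{ for all }i\,]\ge\prod_i\Pr[\,|\ip{g_i,\xi}|\le c_i\,]$ for any finitely many vectors $g_i$ and numbers $c_i\ge0$.
\end{lemma}

Every cut in Alg.~\ref{alg:phase} passes through the centroid. By Lemma~\ref{lem:grun}, it keeps a positive fraction of $\mu(P)$ that is at most $2/3$. Since $\mu(P_0)>0$, the centroid is always defined, and it lies in $P$.

\begin{lemma}\label{lem:phi}
For every started block $\alpha$ of worker $k$:
\begin{enumerate}
\item[(i)] $\phi_\alpha$ is convex and $\phi_\alpha\le\tf_k$;
\item[(ii)] $D_{\phi_\alpha}(x,y)\le\frac1{2E_k}\norm{x-y}_{A_k}^2$;
\item[(iii)] $\norm{\nabla\phi_\alpha(x^*)}\le2LR$ and $|\phi_\alpha(x^*)|\le12\kappa\Delta$. Moreover, $|\tf_k(x^*)|\le12\kappa\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
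Part (i) follows from the convexity of $\tf_k$. For (ii), put $q(x)=(1-\theta)p_{e_0}+\theta x$. Then $D_{\phi_\alpha}(x,y)=\theta^{-1}D_{f_k}(q(x),q(y))\le\frac\theta2\norm{x-y}^2_{A_k}$.

For (iii), we have $\norm{\nabla f(0)}\le LR$, so $\norm{\nabla\tf_k}\le2LR$ on the ball of radius $R$. Accepted points have norm at most $2R$, so $p_{e_0}$ lies in this ball, and so do $x^*$ and $q(x^*)$. This bounds $\nabla\phi_\alpha(x^*)=\nabla\tf_k(q(x^*))$. Since $\tf_k(0)=0$ and $LR^2=2\kappa\Delta$, it also gives $|\tf_k(x^*)|\le4\kappa\Delta$ and
\[
|\phi_\alpha(x^*)|\le|\tf_k(p_{e_0})|+\theta^{-1}|\tf_k(q(x^*))-\tf_k(p_{e_0})|\le2LR^2+4LR^2=12\kappa\Delta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
If the phase does not abort, then $f(p_E)\le f(0)-\Delta/8$.
\end{lemma}

\begin{proof}
Let $\alpha=\{e_0+1,\dots,e_1\}$ be a block of worker $k$, and let $\bar z$ be the mean of $z_e$ over $e\in\alpha$. Then $p_{e_1}=(1-\theta)p_{e_0}+\theta\bar z$. By \eqref{eq:phi} and Jensen's inequality,
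\[
(E+e_1)\tf_k(p_{e_1})-(E+e_0)\tf_k(p_{e_0})=(e_1-e_0)\,\phi_\alpha(\bar z)\le\sum_{e\in\alpha}\phi_\alpha(z_e).
\]
Summing over all blocks of all workers gives
\[
2E\big(f(p_E)-f(0)\big)\le\sum_{e=1}^E\sum_k\phi_{\alpha(k,e)}(z_e).
\]
When $z_e$ was accepted, no worker objected and the centroid lay in $P_0$. Each inner sum is therefore at most $-\Delta/4$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:volume}
If $f(0)-f^*\ge\Delta/2$, then at any time at which $j$ cuts have been made,
\[
\log\mu(P)\ge-40S-2.5\,S\log(2\kappa S)-0.05\,j .
\]
\end{lemma}

\begin{proof}
For a block $\alpha$ of worker $k$ that has not started, let $\phi_\alpha$ be the constant function with value $\tf_k(x^*)$. Put $g^*_\alpha=\nabla\phi_\alpha(x^*)$. Then all $S$ blocks satisfy Lemma~\ref{lem:phi}(iii) and $\phi_\alpha(x^*)\le\tf_k(x^*)$.

\emph{Step 1: a common metric.} Let $B_k$ be the positive part of the symmetric matrix $A_k/E_k^2-\sigma I$, and put $M=\sigma I+\sum_kB_k$. Since $E_k\ge h_k$, the rank of $B_k$ is less than $h_k$. Also $B_k\preceq A_k$, so $M\preceq2LI$. Hence
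\begin{equation}\label{eq:M}
M\succeq\sigma I,\qquad A_k\preceq E_k^2M,\qquad \log\det(M/\sigma)\le S\log(2\kappa).
\end{equation}
By Lemma~\ref{lem:phi}(ii), $\phi_\alpha$ is convex and $1$-smooth in the norm of $E_kM$. Co-coercivity gives $D_{\phi_\alpha}(x^*,z)\ge\frac1{2E_k}\norm{\nabla\phi_\alpha(z)-g^*_\alpha}^2_{M^{-1}}$. Put
\[
u_k=\frac{\Delta E_k}{16S},\qquad \gamma=\sqrt{\frac{\Delta}{8S}}=2\nu\sqrt\sigma .
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:margin}
u_k+D_{\phi_\alpha}(x^*,z)\ge\gamma\norm{\nabla\phi_\alpha(z)-g^*_\alpha}_{M^{-1}}\qquad\text{for all }z.
\end{equation}

\emph{Step 2: a set that survives.} Let $\Xi$ be the set of $\xi\in\mbR^d$ that lie in all of the following slabs:
\begin{enumerate}
\item[(a)] $|\ip{g-g^*_\alpha,\xi}|\le\gamma\norm{g-g^*_\alpha}_{M^{-1}}$, for each cut made from an upload $g$ in block $\alpha$;
\item[(b)] $|\ip{z,\xi}|\le R\norm{z}$, for each cut made at a centroid with $\norm{z}>2R$;
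\item[(c)] $|\ip{g^*_\alpha,\xi}|\le R\norm{g^*_\alpha}$, for each block $\alpha$;
\item[(d)] $|\ip{\sum_kg^*_{\alpha(k,e)},\xi}|\le\Delta/8$, for each step $e$.
\end{enumerate}
We claim that $P$ contains every $(x,t)$ with $x=x^*+\xi$, $\xi\in\Xi$, and
\begin{equation}\label{eq:comparator}
t_\alpha-\phi_\alpha(x^*)-\ip{g^*_\alpha,\xi}\in[u_k,2u_k]\qquad\text{for each worker $k$ and each of its blocks }\alpha.
\end{equation}
By (c) and Lemma~\ref{lem:phi}(iii), $|t_\alpha|\le12\kappa\Delta+4\kappa\Delta+\Delta/8\le17\kappa\Delta$. By (d),
\[
\sum_kt_{\alpha(k,e)}\le\big(f^*-f(0)\big)+\frac\Delta8+2\sum_ku_k\le-\frac\Delta2+\frac\Delta8+\frac\Delta8=-\frac\Delta4 .
\]
So $(x,t)\in P_0$. For a cut with $\norm{z}>2R$, (b) gives $\ip{z,x}\le2R\norm{z}<\norm{z}^2$. For a cut made from an upload $g=\nabla\phi_\alpha(z)$, we have $\bar t_\alpha<\phi_\alpha(z)$, and hence
\begin{align*}
\bar t_\alpha+\ip{g,x-z}&<\phi_\alpha(x^*)-D_{\phi_\alpha}(x^*,z)+\ip{g^*_\alpha,\xi}+\ip{g-g^*_\alpha,\xi}\\
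&\le\phi_\alpha(x^*)+\ip{g^*_\alpha,\xi}+u_k\le t_\alpha ,
\end{align*}
by (a) and \eqref{eq:margin}. This proves the claim.

\emph{Step 3: its measure.} Let $G=\mathcal N(0,\nu^2I)$ and $G'=\mathcal N(0,\frac{\gamma^2}4M^{-1})$. The covariance of $G'$ is $\nu^2\sigma M^{-1}\preceq\nu^2I$. Under $G'$, each of the $j+S$ slabs in (a)--(c) has half-width at least two standard deviations, so it has probability at least $0.954>e^{-0.05}$. In (d) the standard deviation is at most $2nLR\nu\le\kappa S\Delta/2$, because $n\le S$. Each of these $E\le S$ slabs thus has half-width at least $1/(4\kappa S)$ standard deviations, and probability at least $1/(8\kappa S)$. Lemma~\ref{lem:sidak} gives
\[
G'(\Xi)\ge e^{-0.05(j+S)}(8\kappa S)^{-S}.
\]
The density of $G'$ is at most $\det(M/\sigma)^{1/2}$ times that of $G$, so $G(\Xi)\ge(2\kappa)^{-S/2}G'(\Xi)$ by \eqref{eq:M}. Since $\Xi=-\Xi$,
\[
G(x^*+\Xi)=e^{-\norm{x^*}^2/2\nu^2}\int_\Xi\cosh\big(\ip{x^*,\xi}/\nu^2\big)\,dG(\xi)\ge e^{-32S}G(\Xi).
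\]
For each $\xi\in\Xi$, every interval in \eqref{eq:comparator} occupies a fraction at least $1/(544\kappa S)$ of $[-17\kappa\Delta,17\kappa\Delta]$. Altogether,
\[
-\log\mu(P)\le32S+\tfrac12S\log(2\kappa)+0.05(j+S)+S\log(8\kappa S)+S\log(544\kappa S).
\]
The lemma follows because $\log4+\log272<7$.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Suppose that $f(\tx)-f^*\le\Delta$, which holds initially by strong convexity. If the phase aborts, then $\mu(P)\le(2/3)^J\le e^{-0.4J}$. Since $0.35J>40S+2.5S\log(2\kappa S)$, Lemma~\ref{lem:volume} then forces $f(\tx)-f^*<\Delta/2$. If it does not abort, Lemma~\ref{lem:descent} applies. In both cases the returned point has gap at most $7\Delta/8$, so $\lceil8\log(\Delta_0/\epsilon)\rceil$ phases suffice. A phase uses at most $n+J$ uploads and $\cO(J+E)$ broadcasts, and $n,E\le S<2H$. \qed

\medskip
For Corollary~\ref{cor:glm}(a), Assumption~\ref{as:tr} gives $\lambda_r(A_k)\le w_kL/r+\sigma$. This is at most $\sigma r^2$ once $r\ge2$ and $r^3\ge2w_k\kappa$. Hence $h_k\le2+(2w_k\kappa)^{1/3}$, and $\sum_kw_k^{1/3}\le n^{2/3}$ by concavity. For (b), merge the workers into $\lceil n/b\rceil$ groups of size at most $b$. The merged problem still satisfies Assumption~\ref{as:tr}. The PS computes the bit of a group from the polled values of its members, and one upload of a group costs at most $b$ simultaneous uploads. Now apply (a) to the groups. \qed

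\subsection{Polling Protocols (Theorems~\ref{thm:uploads} and~\ref{thm:tradeoff})}

All hard instances are built from the chain
\[
\Psi_m(y)=\sigma m^2\sum_{j=1}^m(y_{j-1}-y_j)^2+\frac\sigma2\sum_{j=1}^my_j^2,\qquad y_0:=1 .
\]
We call the terms of the first sum {\em links}. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:chain}
(a) The minimizer of $\Psi_m$ has all entries in $[1/2,1]$. It remains the minimizer if every $(y_{j-1}-y_j)^2$ is replaced by $(y_{j-1}-y_j)_+^2$.

(b) Let $y=(y_{k,j})$ minimize $\sum_k\Psi_{m_k}(y_k)$ among the vectors that are constant on each class of a given partition of the pairs $(k,j)$, $1\le j\le m_k$. Then $0\le y_{k,j}\le1$ and $\sum_{k,j}y_{k,j}\ge\frac12\sum_km_k$.
\end{lemma}

\begin{lemma}\label{lem:end}
Let $v_1,\dots,v_m$ be orthonormal, let $x^\circ=\sum_jy_jv_j$ with $y_j\in[1/2,1]$, and suppose that $\norm{x^*-x^\circ}\le\sqrt m/100$. If $\delta\le1/(2\sqrt m)$ and $|\ip{v_j,\hat x}|\le\delta\norm{\hat x}/4$ for at least half of the indices $j$, then $\norm{\hat x-x^*}>\norm{x^*}/10$.
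\end{lemma}

Write $\bar m=\sum_km_k$, and call the pairs $(k,j)$ with $1\le j\le m_k$ {\em slots}.

\paragraph{Deterministic protocols.} Fix an integer $b\ge1$. Given a partition of the slots into classes $\Pi$ of size at least $b$, and orthonormal vectors $v_\Pi$, put $y_{k,0}=1$ and $y_{k,j}(x)=\ip{v_\Pi,x}/\sqrt{|\Pi|}$ for $(k,j)\in\Pi$. Define
\begin{equation}\label{eq:hard}
f_k(x)=\sigma m_k^2\sum_{j=1}^{m_k}\big(y_{k,j-1}(x)-y_{k,j}(x)\big)^2+\frac{\sigma}{2n}\norm{x}^2 .
\end{equation}
The Hessian of each link has rank at most one and trace at most $4\sigma m_k^2/b$. So $h_k\le m_k+1$, and one can take $\kappa=1+4\sum_km_k^3$. If all $m_k=m$, then \eqref{eq:hard} is an equally split GLM with $N=nm$ samples, one per link, and
\begin{equation}\label{eq:features}
\norm{a_i}^2\le4\sigma nm^3/b .
\end{equation}

\begin{lemma}\label{lem:resist}
If $U+bT\le\bar m/4$, then every deterministic polling protocol with at most $U$ uploads, made in at most $T\ge1$ rounds, fails on some instance \eqref{eq:hard}.
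\end{lemma}

\begin{proof}
We build the classes as the protocol runs, keeping the assigned slots of each worker an initial segment. When a batch of uploads is requested, we form a new class from the first unassigned slot (if there is one) of each worker in the batch. We keep adding first unassigned slots until the class has size at least $b$. Its vector is chosen orthogonal to all earlier vectors and to all points queried so far, including those of the batch. At most $U+bT\le\bar m/4$ slots are assigned in this way. The remaining slots form a final class $\Pi'$, whose vector is also orthogonal to all queries and to the output $\hat x$.

At any query point $x$, we have $y_{k,j}(x)=0$ for every slot assigned after the query was issued. So the answer to a poll is determined by the existing classes. The answer to an upload involves, in addition, only the first slot of that worker that was unassigned before the batch, and this slot is in the new class. The answers are therefore well defined and agree with the final instance.

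The minimizer lies in the span of the $v_\Pi$. There $\norm{x}^2=\sum_{k,j}y_{k,j}^2$, and so $f=\sum_k\Psi_{m_k}(y_k)$. By Lemma~\ref{lem:chain}(b), $\norm{x^*}\le\sqrt{\bar m}$ and $\sum_{(k,j)\in\Pi'}y_{k,j}(x^*)\ge\bar m/2-\bar m/4$. Hence
\[
\norm{\hat x-x^*}\ge\ip{v_{\Pi'},x^*}\ge\frac{\bar m/4}{\sqrt{|\Pi'|}}\ge\frac{\norm{x^*}}4. \qedhere
\]
\end{proof}

The deterministic part of Theorem~\ref{thm:uploads} is the case $b=1$, $T=U$ (for $U=0$ the same proof applies with a single class). For Theorem~\ref{thm:tradeoff}, take $b=\lceil U/T\rceil$ and $m_k=m=\lceil12U/n\rceil\le13U/n$. Then $U+bT\le3U\le\bar m/4$, and \eqref{eq:features} is at most $8788\,\sigma U^2T/n^2$. If $U^2T\le n^2(\kappa-1)/9000$, this is at most $L-\sigma$, so the protocol fails on an admissible GLM.

\paragraph{Randomized protocols.} Give each slot its own vector $v_{k,j}$ from a uniformly random orthonormal system, put $y_{k,j}(x)=\ip{v_{k,j},x}$, and replace the squares in \eqref{eq:hard} by $(y_{k,j-1}-y_{k,j}-\delta\rho)_+^2$. The curvature bounds for $b=1$ are unchanged. As $\delta\to0$, $\nabla f$ converges uniformly to its value at $\delta=0$. By strong convexity and Lemma~\ref{lem:chain}(a), we can fix $0<\delta\le1/(2\sqrt{\bar m})$, independently of $d$, so that $x^*$ is as required in Lemma~\ref{lem:end} with $\bar m$ vectors.

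Consider the following game. Every query, and the output, reveals its inner products with all $v_{k,j}$. An upload from worker $k$ also reveals its first hidden vector, and is answered using only the links whose vectors have been revealed. Let $W$ be the span of the queries and revealed vectors so far, and let $P_W$ be the projection onto it. Given the transcript, the law of the system is invariant under rotations of $W^\perp$. So for a hidden vector $v$, a query increases $\norm{P_Wv}^2$ by at most $1/(d-2Q-1)$ in expectation. Revealing another vector $v'$ increases it by $\ip{P_Wv,P_Wv'}^2/(1-\norm{P_Wv'}^2)$.

There are at most $2Q+1$ such events. By induction, the maximum of $\norm{P_Wv}$ over all times and all vectors hidden at that time tends to $0$ in probability as $d\to\infty$. For large $d$ it is at most $\delta/4$ with probability at least $0.9$. On this event, every link between two hidden vectors has zero gradient at every query, so the game agrees with the true oracle. At least half of the vectors stay hidden, and Lemma~\ref{lem:end} shows that the protocol fails. Averaging over the random system gives a fixed instance. \qed

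\subsection{Contact Protocols (Theorem~\ref{thm:blind})}

We use a single chain whose links belong to random workers. A link is invisible until its predecessor has been found, so each link costs a search through the workers. A small isotropic term keeps links invisible even to queries of very large norm.

\paragraph{The instance.} Let $\beta=64\log(40\kappa Q)$ and $\delta=\sqrt{\beta/d}$. Let $m$ be the largest even integer with
\begin{equation}\label{eq:m}
8m^2(2m+n)(2+\beta)\le\kappa .
\end{equation}
For $c_0$ small enough, $m\ge2$ and $m=\Omega(\min\{\sqrt{\kappa'/n},(\kappa')^{1/3}\})$. It suffices to show that fewer than $nm/80$ contacts do not suffice.

Let $v_1,\dots,v_m$ be a uniformly random orthonormal system, and put $y_0=1$ and $y_j=\ip{v_j,x}$. Define
\begin{gather*}
\omega(s,t)=\min_{\zeta\ge0}\big\{\zeta^2+(s-\zeta)_+^2+(t-\zeta)_+^2\big\},\\
\psi_j(x)=2\sigma m^2\,\omega\big(y_{j-1}-y_j,\ \delta\norm{x}\big)\quad(1\le j\le m),\qquad \psi_0(x)=\sigma m^2\delta^2\norm{x}^2 .
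\end{gather*}
For $t\ge0$, dropping one term and testing $\zeta=t/2$ or $\zeta=s_+/2$ gives
\begin{equation}\label{eq:omega}
\omega(s,t)\ge\tfrac12t^2\ \text{ with equality if }s\le t/2,\qquad\quad \tfrac12s_+^2\le\omega(s,t)\le\tfrac12s_+^2+t^2 .
\end{equation}
The function $\psi_j$ is convex, as a partial minimum of a jointly convex function. Let $a_j$ be the gradient of $y_{j-1}-y_j$. For each $\zeta\ge0$, the expression being minimized becomes concave in $x$ after subtracting $x^\top(a_ja_j^\top+\delta^2I)x$, and an infimum of concave functions is concave. Hence $\psi_j$ is differentiable, and its curvature is dominated by $4\sigma m^2(a_ja_j^\top+\delta^2I)$, which has trace at most $4\sigma m^2(2+\beta)$. The Hessian of $\psi_0$ obeys the same trace bound.

Independently of the $v_j$, choose the owner $o_j$ of link $j$ uniformly among the workers that own none of the previous $\lfloor n/2\rfloor$ links. There are always at least $n/2$ candidates, consecutive owners differ, and no worker owns more than $\lceil2m/n\rceil$ links. Pad every worker to exactly $\lceil2m/n\rceil$ functions, listing its links in order and then copies of $\psi_0$. Then $N\le2m+n$. Each function $\psi$ defines a sample loss $N\psi+\frac\sigma2\norm{x}^2$. By \eqref{eq:m}, the matrix dominating $N\psi$ has trace at most $L/2\le L-\sigma$. So the samples are $L$-smooth and Assumptions~\ref{as:dom}--\ref{as:tr} hold.

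Let $f^\circ(x)=\sigma m^2\sum_j(y_{j-1}-y_j)_+^2+\frac\sigma2\norm{x}^2$, with minimizer $x^\circ$ given by Lemma~\ref{lem:chain}(a). By \eqref{eq:omega}, $0\le f-f^\circ\le2N\sigma m^2\delta^2\norm{x}^2$. Strong convexity then gives $\norm{x^*-x^\circ}^2\le4Nm^3\delta^2$. We take $d\ge2m$ so large that $x^*$ and $\delta$ are as required in Lemma~\ref{lem:end}.

\paragraph{An ideal game.} The game has a state $i$, initially $0$. When the PS contacts worker $o_{i+1}$, the state increases by one. During a contact, in the updated state $i$, queries to links $j\le i$ are answered truthfully, and all other functions are answered as $\psi_0$. Since consecutive owners differ, the contacted worker does not own link $i+1$.

Up to the end of state $i$, the answers depend on the orthonormal system only through $v_1,\dots,v_i$. So each $v_j$ with $j>i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. For a query or output $x$ issued in state $i$, concentration on the sphere gives
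\[
\Pr\big[\,|\ip{v_j,x}|>\delta\norm{x}/4\,\big]\le2e^{-d\delta^2/64}=\frac1{20\kappa Q}.
\]
By a union bound over $m(Q+1)\le2\kappa Q$ pairs, none of these events occurs, with probability at least $0.9$. In that case every link $j\ge i+2$ has $y_{j-1}-y_j\le\delta\norm{x}/2$. By \eqref{eq:omega}, the nonnegative function $\psi_j-\psi_0$ then vanishes at $x$, and so does its gradient. The ideal game therefore coincides with the real run.

When state $i$ begins, $o_{i+1}$ is uniform on at least $n/2$ workers given the past. Until that worker is contacted, the answers reveal only that the contacted workers differ from it. So the state is left within fewer than $n/20$ contacts with probability at most $1/10$; call such a state short. By Markov's inequality, with probability at least $0.8$ fewer than $m/4$ of the first $m/2$ states are short. Reaching state $m/2$ then takes at least $nm/80$ contacts.

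Thus a protocol with fewer contacts ends, with probability at least $0.7$, in a state below $m/2$ and with $|\ip{v_j,\hat x}|\le\delta\norm{\hat x}/4$ for all $j>m/2$. It fails by Lemma~\ref{lem:end}, and averaging gives a fixed instance.

\paragraph{Bounded queries.} Take instead $\psi_0=0$ and $\psi_j=\sigma m^2(y_{j-1}-y_j-\delta\rho)_+^2$. This is a GLM with squared feature norms at most $4\sigma m^2N$, so the factor $2+\beta$ can be dropped from \eqref{eq:m}. On the same event as above, the links $j\ge i+2$ vanish together with their gradients at all queries. Finally, $\norm{\nabla f-\nabla f^\circ}\le3\sigma m^3\delta\rho$, so $\norm{x^*-x^\circ}\le3m^3\delta\rho$, which tends to $0$ as $d\to\infty$. The rest of the proof is unchanged. \qed

\section{Conclusions}\label{sec:conclusions}

On an arbitrary split, the number of gradients that the server needs is, up to logarithms, the sum of the workers' curvature indices, provided that the workers can signal when their gradient is needed. For GLMs this matches the best known count with extra data, and without such signals a polynomial gap remains. Our lower bounds concern oracle access and say nothing about other encodings of the data, such as sketches. It is open whether randomization can beat the trade-off $U^2T\approx n^2\kappa$, and whether polls are still necessary when the server knows the matrices $A_k$.

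\appendix

\section{Proof of Lemma~\ref{lem:chain}}

Truncating all entries to $[0,1]$ increases no term and preserves equalities between entries. The minimizers in (a) and (b) are unique, so their entries lie in $[0,1]$.

For (a), summing the stationarity conditions for $y_j,\dots,y_m$ gives
\[
2\sigma m^2(y_{j-1}-y_j)=\sigma\sum_{i\ge j}y_i\in[0,\sigma m].
\]
So $0\le y_{j-1}-y_j\le1/(2m)$, and hence $y_j\ge1/2$. Since the differences are nonnegative, the one-sided version of $\Psi_m$ also has zero gradient at this point.

For (b), let $\mathcal E(y)$ be the sum of all links, which is a quadratic form in $\mathbf 1-y$. The vectors $\mathbf 1-s(\mathbf 1-y)$ are constant on the classes for every $s$. Setting the derivative of the objective at $s=1$ to zero gives $2\mathcal E(y)=\sigma\sum y_{k,j}(1-y_{k,j})$. The minimum value is therefore $\frac\sigma2\sum y_{k,j}$. For the partition into singletons, (a) shows that this value is at least $\frac\sigma4\sum_km_k$. Any other partition only adds constraints, so $\sum y_{k,j}\ge\frac12\sum_km_k$. \qed

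\section{Proof of Lemma~\ref{lem:end}}

Suppose that $\norm{\hat x-x^*}\le\norm{x^*}/10$. Since $\norm{x^\circ}\le\sqrt m$, we get $\norm{\hat x-x^\circ}\le(0.101+0.01)\sqrt m<\sqrt m/8$ and $\norm{\hat x}\le2\sqrt m$. Then $|\ip{v_j,\hat x}|\le1/4$ for at least half of the indices, while $\ip{v_j,x^\circ}\ge1/2$. This gives $\norm{\hat x-x^\circ}^2\ge m/32$, a contradiction. \qed

\end{document}
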